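# Skorokhod embedding and Rost's theorem in the predictable setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the first part we determine which laws can be obtained by stopping a Markov process at a predictable time. The process may be any Ray process, or any Hunt process with Borel transition function on a Polish space, so the filtration need not be quasi-left continuous. As in Rost's theorem, the times may use one independent uniform variable. When the potential of the initial law is σ-finite, we give a necessary and sufficient condition: Rost's inequality, together with inequalities between potentials which count the visits of the left limit. Applied in space-time, this describes the joint laws of a predictable time and of the position just before it, with no transience assumption.

In the second part we make the criterion explicit for a Lévy process with Lévy measure $\Pi$, assuming that the process is transient or that the times are integrable. An embeddable law with occupation measure $m$ is reached by a predictable time if and only if $m*\Pi\ll m$. The least possible probability of stopping at a jump is the mass of the singular part of $m*\Pi$ with respect to $m$. We end with consequences for predictable optimal stopping.

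**Keywords:** predictable stopping time, Skorokhod embedding, Rost's theorem, non quasi-left continuous filtration, Ray process, Lévy process, optimal stopping.

## 1. Introduction

Optimal stopping over predictable times goes back to El Karoui [11, 12]. It models an agent who cannot act at the very instant of a surprise. Bouhadou and Ouknine [6, 7] studied it in filtrations which are not quasi-left continuous, and related it to reflected BSDEs and nonlinear expectations. For general Meyer σ-fields, see Bank and Besslich [2] and Elmansouri, Ouknine and Ouknine [13].

These works describe the value of the problem. Attainment is more delicate, because a decreasing limit of predictable times need not be predictable. The supremum may be missed even for a bounded continuous reward (Remark 6.3), and the general attainment results of [2, 12, 13] use the larger class of divided stopping times. This leads to a basic question: *which outcomes can a predictable time produce exactly?*

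For ordinary stopping times of a Markov process $X$, the answer is due to Rost [22]; see also [15]. Let $\mu$ be the initial law and $U$ the potential kernel, with $\mu U$ σ-finite. Then $\nu$ is the law of $X_\tau$ for a randomized stopping time $\tau$ if and only if
$$\nu U\le \mu U. \tag{1.1}$$
Non-randomized embeddings were obtained under further hypotheses by Falkner and Fitzsimmons [14], Bertoin and Le Jan [5], and Döring, Gonon, Prömel and Reichmann [10]. The survey [20] gives many other constructions. To our knowledge, the laws reached by predictable times have not been characterized, even for Lévy processes.

Condition (1.1) is not sufficient: a Poisson process started at $0$ cannot be stopped predictably at $1$ with probability one. Nor is it enough to ask whether a given embedding is predictable. The same process can be stopped when it jumps to an independent geometric level, and the same law is reached at an independent exponential time known in advance.

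Our main result is Theorem 4.1. For a Borel set $C$, let $H_C$ be the kernel giving the position at the entry time of $C$. Let $W_C(x,B)$ be the expected number of instants $t$, up to and including that time, with $X_{t-}\in B$. If $\mu U$ is σ-finite, then $\nu$ is the law of $X_{\sigma-}$ for a randomized predictable time $\sigma$ if and only if
$$\nu U\le\mu U,\qquad\text{and}\qquad \nu W_C\le \mu W_C\ \text{ whenever }\ \nu H_C=\mu H_C. \tag{1.2}$$
No duality, reference measure or quasi-left continuity is assumed.

For a transient Lévy process, (1.2) becomes
$$m:=\mu U-\nu U\ge0,\qquad m*\Pi\ll m. \tag{1.3}$$
For integrable times the same criterion holds without transience, with $m$ defined by a Poisson equation. In both cases we also find all joint laws of $(X_{\tau-},X_\tau)$, and the least probability of stopping at a jump (Theorem 5.3).

The proof has two main steps. We start from an arbitrary embedding $\tau$ and place finitely many predictable marks on $[0,\tau]$, so that the marked positions have total law $\nu$. We then stop at the first mark. A path which reaches $\tau$ without meeting a mark borrows the history of a path marked at the same position, and continues under that path's rule.

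The first step uses Kellerer's duality theorem [18], and is close in spirit to the work of Dellacherie, Feyel and Mokobodzki [8] on sets with countable sections. The second draws on the piecing together of Markov processes [19], on balance identities for occupation measures [21], and on the exchange of futures between paths at the same position, as in [3].

**Organisation of the paper.** Section 2 contains the setting. Section 3 constructs predictable embeddings. Section 4 proves criterion (1.2). Section 5 treats processes with a jump kernel, and Lévy processes in particular. Section 6 returns to optimal stopping. Two auxiliary results are given in the Appendix.

## 2. Preliminaries and definitions

Let $E$ be a Polish space and $\mathbb D$ the space of càdlàg paths $w:[0,\infty[\to E$. Let $(\mathbb P^x)_{x\in E}$ be a Borel family of probability measures on $\mathbb D$, and put $P_0(x,\cdot)=\mathbb P^x(w_0\in\cdot)$. A point $x$ is a *branching point* if $P_0(x,\cdot)\neq\delta_x$.

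Given a probability measure $\mu$ on $E$, we use the following notation.

- $\Omega=[0,1]\times E\times\mathbb D$ has coordinates $(V,X_{0-},X)$ and carries the measure $\mathbb P=dv\,\mu(dx)\,\mathbb P^x(dw)$.
- $\mathcal F^0_t=\sigma(V,X_{0-},X_s,\ s\le t)$, and $(\mathcal F_t)$ is its usual augmentation. The σ-field $\mathcal F_{0-}$ is generated by $V$, $X_{0-}$ and the null sets.
- Stopping times and predictable times refer to $(\mathcal F_t)$ and may be infinite. They are thus randomized by $V$.
- $\theta_tX=(X_{t+s})_{s\ge0}$.
- The *law* of $Z_\tau$ means the sub-probability measure $\mathbb P(\tau<\infty,\ Z_\tau\in\cdot)$.

We assume throughout that the following holds for every $\mu$.

**(M1)** For each stopping time $\tau$, the conditional law of $\theta_\tau X$ given $\mathcal F_\tau$ is $\mathbb P^{X_\tau}$ on $\{\tau<\infty\}$.

**(M2)** For each predictable time $\sigma$, the conditional law of $\theta_\sigma X$ given $\mathcal F_{\sigma-}$ is $\mathbb P^{X_{\sigma-}}$ on $\{\sigma<\infty\}$.

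These properties hold for Ray processes and for Hunt processes with Borel transition function; see [16].

**Definition 2.1.** A measure $\nu$ on $E$ is a *predictable law* if it is the law of $X_{\sigma-}$ for some predictable time $\sigma$.

**Remark 2.2.** In that case $X_\sigma$ has law $\nu P_0$, by (M2). Without branching points, $X_\sigma=X_{\sigma-}$ a.s. on $\{\sigma<\infty\}$. Branching points allow jumps at predictable times. By (M1) at time $0$, we have $\mathbb P^x=\int P_0(x,dy)\mathbb P^y$, and $P_0(x,\cdot)$ does not charge the branching points.

For $q\ge0$ and a stopping time $\tau$, put
$$U^q(x,B)=\mathbb E^x\!\int_0^\infty e^{-qt}\mathbf 1_B(w_t)\,dt,\qquad U=U^0,\qquad m_\tau(B)=\mathbb E\!\int_0^\tau\mathbf 1_B(X_t)\,dt .$$
We call $m_\tau$ the *occupation measure* of $\tau$. If $X_\tau$ has law $\lambda$, then (M1) gives
$$\mu U=m_\tau+\lambda U. \tag{2.1}$$

We use the section theorems and the dual projections as in [9], and the following result.

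**Theorem 2.3 (Rost [22]; see [15] for right processes).** *Let $q\ge0$ and suppose that $\mu U^q$ is σ-finite. Let $\lambda$ be a finite measure which does not charge the branching points, with $\lambda U^q\le\mu U^q$. Then there is a stopping time $\tau$ such that $\lambda(f)=\mathbb E[e^{-q\tau}f(X_\tau);\tau<\infty]$ for all Borel $f\geq0$.*

Here the theorem is applied to the Borel right process obtained by restricting $X$ to the non-branching points and killing it at rate $q$.

## 3. Construction of predictable embeddings

No transience is assumed in this section. We treat two cases together.

- **Case (P).** $F=E$ and $Z_t=X_{t-}$. The *admissible* times are the predictable times. For a measure $\nu$ on $F$, put $\nu^+=\nu P_0$.
- **Case (O).** $F=E\times E$ and $Z_t=(X_{t-},X_t)$. All stopping times are admissible, and $\nu^+$ is the second marginal of $\nu$.

In both cases, if $S$ is admissible and $Z_S$ has law $\nu$, then $X_S$ has law $\nu^+$.

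**Definition 3.1.** The *visit measure* of a stopping time $\tau$ is the measure on $F$ given by
$$\Gamma_\tau(B)=\mathbb E\,\#\{t\in[0,\infty[\ :\ t\le\tau,\ Z_t\in B\}.$$

The cardinality is measurable: it is the increasing limit of the number of dyadic intervals met by the set. In general $\Gamma_\tau$ is not σ-finite.

**Theorem 3.2.** *In either case, a finite measure $\nu$ on $F$ is the law of $Z_\sigma$ for an admissible time $\sigma$ if and only if there is a stopping time $\tau$ such that*
$$X_\tau\text{ has law }\nu^+\qquad\text{and}\qquad \nu\le\Gamma_\tau. \tag{3.1}$$
*Given such a $\tau$, one can choose $\sigma$ with $m_\sigma\le m_\tau$.*

Necessity follows by taking $\tau=\sigma$. For sufficiency we need two lemmas, in which (3.1) is assumed.

**Lemma 3.3.** *There is a right-continuous non-decreasing process $A$ with $A_{0-}=0$, predictable in case (P) and optional in case (O), such that $A$ is constant after $\tau$, $\Delta A\le1$, and*
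$$\mathbb E\int_{[0,\infty[}\mathbf 1_B(Z_t)\,dA_t=\nu(B)\qquad\text{for all Borel }B\subset F.$$

*Proof.* We may take $\tau$ Borel. Let $\mathcal G=\{(\omega,t):t\le\tau(\omega)\}$. By a random measure we mean a Borel kernel $\alpha(\omega,dt)$ carried by $\mathcal G$, with integrable total mass. Put $\alpha_Z(B)=\mathbb E\int\mathbf 1_B(Z_t)\,\alpha(dt)$, and let $[\alpha]$ be the density of the part of $\alpha_Z$ which is absolutely continuous with respect to $\nu$.

We make two maximal choices. First, choose a diffuse random measure $\alpha$ which maximizes $\nu([\alpha]>0)$. A weighted sum of a maximizing sequence has this property.

Second, consider sequences of Borel times $\rho_n$ with pairwise disjoint graphs contained in $\mathcal G$. Let $\mathcal H$ be the union of the graphs, and put $f=\sum_n[\delta_{\rho_n}]$, where $\delta_\infty=0$. Up to $\nu$-null sets, $f$ depends only on $\mathcal H$ and increases with it. Such sets $\mathcal H$ are stable under countable unions. We can therefore choose $(\rho_n)$ so that $\nu(f\wedge1)$ is maximal.

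Let $F_0$ be a $\nu$-null Borel set carrying the singular parts of $\alpha_Z$ and of all the $(\delta_{\rho_n})_Z$. We claim that
$$B_0=\{[\alpha]=0,\ f<1\}\setminus F_0$$
is $\nu$-null. Suppose not, and consider the analytic set
$$\mathcal R=\{(\omega,Z_t(\omega)):(\omega,t)\in\mathcal G\setminus\mathcal H\}\subset\Omega\times F.$$
Assume that $\mathcal R\subset(\Omega_0\times F)\cup(\Omega\times B_1)$ for Borel sets with $\mathbb P(\Omega_0)=\nu(B_0\cap B_1)=0$. Then $B=B_0\setminus B_1$ is a.s. visited in $[0,\tau]$ only along $\mathcal H$. Hence
$$\Gamma_\tau(B)=\int_Bf\,d\nu<\nu(B),$$
contrary to (3.1). By Theorem 7.1, there is therefore a coupling $\kappa$ of $\mathbb P$ and $\nu(\cdot\mid B_0)$ with $\kappa(\mathcal R)>0$.

The Jankov–von Neumann theorem [17] gives a universally measurable map $t(\omega,z)$ on $\mathcal R$ such that $(\omega,t(\omega,z))\in\mathcal G\setminus\mathcal H$ and $Z_{t(\omega,z)}(\omega)=z$. The image of $\mathbf 1_{\mathcal R}\kappa$ under $(\omega,z)\mapsto(\omega,t(\omega,z))$ has first marginal at most $\mathbb P$. It is thus of the form $\mathbb P(d\omega)\beta(\omega,dt)$, where $\beta$ is a non-zero random measure carried by $\mathcal G\setminus\mathcal H$, and $\beta_Z\ll\mathbf 1_{B_0}\nu$.

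If the diffuse part of $\beta$ is non-zero, adding it to $\alpha$ contradicts the first choice. Otherwise, for large $k$, the first atom $\rho$ of $\beta$ of size at least $1/k$ is finite with positive probability. Then $0\ne(\delta_\rho)_Z\ll\mathbf 1_{B_0}\nu$, and adding $\rho$ to $(\rho_n)$ contradicts the second choice. This proves the claim.

Thus $\nu$ is carried by the union of the disjoint sets
$$F_1=\{[\alpha]>0\}\setminus F_0,\qquad F_2=\{[\alpha]=0,\ f\ge1\}\setminus F_0.$$
By truncating the series for $f$ where it reaches $1$, we find Borel functions $c_n$ with values in $[0,1]$ such that $\sum_nc_n[\delta_{\rho_n}]=1$ on $F_2$. Put
$$\alpha'(dt)=\frac{\mathbf 1_{F_1}}{[\alpha]}(Z_t)\,\alpha(dt)+\sum_n(c_n\mathbf 1_{F_2})(Z_t)\,\delta_{\rho_n}(dt).$$
Then $\alpha'_Z=\nu$, and the atoms of $\alpha'$ have size at most $1$.

Let $A$ be the dual predictable projection of $\alpha'$ in case (P), and its dual optional projection in case (O). The interval $[0,\tau]$ is predictable, and $Z$ is predictable (resp. optional). So $dA$ is carried by $[0,\tau]$ and the stated identity holds. At an admissible time $S$, the jump $\Delta A_S$ is the conditional expectation of $\alpha'(\{S\})$ given $\mathcal F_{S-}$ (resp. $\mathcal F_S$). Hence $\Delta A\le1$. □

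**Lemma 3.4.** *After a change of $\tau$ which preserves the law of $(\tau,X_{0-},X)$, there are admissible times $S_1\le S_2\le\cdots$, called marks, such that $S_k\le\tau$ and $S_k<S_{k+1}$ a.s. on $\{S_k<\infty\}$, and*
$$\sum_{k\ge1}\mathbb P(S_k<\infty,\ Z_{S_k}\in\cdot)=\nu. \tag{3.2}$$
*In particular, a.s. only finitely many marks are finite.*

*Proof.* Split $V$ into independent uniform variables $V'$ and $V''$. Evaluate $\tau$ and $A$ at $(V',X_{0-},X)$, and set
$$S_k=\inf\{t\ge0:A_t\ge k-1+V''\}.$$
Since $[S_k,\infty[\,=\{A\ge k-1+V''\}$, these times are admissible. They are at most $\tau$ when finite.

As $\Delta A\le1$, the equality $S_k=S_{k+1}<\infty$ forces $k-1+V''$ to be the left limit of $A$ at one of its countably many jumps. This has probability zero, because $V''$ is independent of $A$.

Integrating in $V''$ and changing variables shows that the left side of (3.2), evaluated at $B$, equals $\mathbb E\int\mathbf 1_B(Z_t)\,dA_t=\nu(B)$. □

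*Proof of Theorem 3.2.* Put $\lambda=\nu^+$. Let $\mathcal P^0$ be the σ-field on $\Omega\times\,]0,\infty[$ generated by the left-continuous $(\mathcal F^0_t)$-adapted processes. After a change on a null set, $\tau$ and the $S_k$ are $(\mathcal F^0_{t+})$-stopping times. In case (P) we may also assume that the graphs of the $S_k$, restricted to $t>0$, belong to $\mathcal P^0$; see [9, Chapter IV].

**(1) Borrowing a history.** A *history* is a point $h=(k,t,v,x,w)$ of $\mathbb N\times[0,\infty[\,\times\Omega$. Let $\Lambda$ be the sum over $k$ of the laws of
$$(k,\ S_k,\ V,\ X_{0-},\ X_{\cdot\wedge S_k})\quad\text{on }\{S_k<\infty\}.$$
By (3.2), the end point $w_t$ has law $\lambda$ under $\Lambda$. Disintegration gives a Borel map $\Phi$ such that, under $\lambda(dy)\,du$ on $E\times[0,1]$, the pair $(y,\Phi(y,u))$ has the law of $(w_t,h)$ under $\Lambda$.

For $z\in\mathbb D$, let $h\oplus z=(v,x,w')\in\Omega$, where $w'=w$ on $[0,t[$ and $w'_{t+s}=z_s$ for $s\ge0$. Define
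$$T(h,z)=(\tau(h\oplus z)-t)^+ .$$
Define $R(h,z)=S_{k+1}(h\oplus z)-t$ if this number lies in $]0,T(h,z)]$, and $R(h,z)=\infty$ otherwise.

Let $Q^y$ be the law of $(z,R,T)$ when $z$ has law $\mathbb P^y$ and $h=\Phi(y,u)$, with $u$ uniform and independent of $z$. By (M1) at the times $S_k$,
$$\int\lambda(dy)\,Q^y=\sum_{k\ge1}\mathbb P\big(S_k<\infty,\ (\theta_{S_k}X,\ S_{k+1}-S_k,\ \tau-S_k)\in\cdot\big). \tag{3.3}$$

**(2) Balance identities.** The events $\{R<\infty\}$, $\{T<R\}$ and $\{R=T=\infty\}$ form a partition. Put
$$\begin{aligned}
G(y,B)&=Q^y(R<\infty,\ Z_R(z)\in B), & K(y,B)&=Q^y(T<R,\ z_T\in B),\\
e(y)&=Q^y(R=T=\infty), & O(y,B)&=Q^y\Big[\int_0^{R\wedge T}\mathbf 1_B(z_s)\,ds\Big].
\end{aligned}$$
Define $G_0,K_0,e_0,O_0$ in the same way from $(X,S_1,\tau)$ under $\mathbb P$.

The marks cut $[0,\tau]$ into finitely many pieces. Each mark ends exactly one piece, and the last piece ends at $\tau$. Hence (3.2) and (3.3) give
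$$G_0+\lambda G=\nu,\qquad K_0+\lambda K=\lambda,\qquad e_0+\lambda(e)=1-\nu(F),\qquad O_0+\lambda O=m_\tau. \tag{3.4}$$
The third identity uses $\mathbb P(\tau<\infty)=\lambda(E)=\nu(F)$.

**(3) Definition and admissibility of $\sigma$.** Split $V$ into independent uniform variables $V_0,V_1,\dots$. Let $(R_0,T_0)$ be $(S_1,\tau)$ evaluated at $(V_0,X_{0-},X)$. For $n\ge1$, on $\{T_{n-1}<\infty\}$, put $h_n=\Phi(X_{T_{n-1}},V_n)$ and
$$R_n=T_{n-1}+R(h_n,\theta_{T_{n-1}}X),\qquad T_n=T_{n-1}+T(h_n,\theta_{T_{n-1}}X).$$
On $\{T_{n-1}=\infty\}$, put $R_n=T_n=\infty$. Set $\sigma=\inf_nR_n$.

Suppose that $T_{n-1}$ is a stopping time, and write $k_n,t_n$ for the first two coordinates of $h_n$. For each $\mathcal P^0$-measurable process $Y$, the process
$$s\longmapsto\mathbf 1_{\{s>T_{n-1}\}}\,Y_{t_n+s-T_{n-1}}(h_n\oplus\theta_{T_{n-1}}X) \tag{3.5}$$
is predictable. Indeed, if $Y$ is left-continuous and adapted, then (3.5) is left-continuous. On $\{T_{n-1}<s\}$ its value at $s$ is a Borel function of $(T_{n-1},h_n,X_{\cdot\wedge s})$, so it is adapted. The general case follows by a monotone class argument.

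Taking $Y=\mathbf 1_{]\tau,\infty[}$ shows that $T_n$ is a stopping time. Taking $Y=\mathbf 1_{]S_{k+1},\infty[}$ on each event $\{k_n=k\}$ shows that
$$R'_n=T_{n-1}+\big(S_{k_n+1}(h_n\oplus\theta_{T_{n-1}}X)-t_n\big)^+$$
is a stopping time. So is $R_n$, which is its restriction to $\{T_{n-1}<R'_n\le T_n\}$. Thus $\sigma$ is a stopping time.

In case (P), take for $Y$ the indicator of the graph of $S_{k+1}$ on $\{k_n=k\}$, and intersect with $]T_{n-1},T_n]$. This shows that the graph of $R_n$ is predictable. The finite $R_n$ increase with $n$, so the infimum defining $\sigma$ is attained. The graph of $\sigma$ is therefore the intersection of $[0,\sigma]$ with the union of the graphs of the $R_n$. It is predictable, and hence so is $\sigma$.

**(4) The law of $Z_\sigma$.** Say that stage $n$ is *reached* if $T_j<R_j$ for all $j<n$. For $n\ge1$, this event belongs to $\mathcal F_{T_{n-1}}$. The event and $X_{T_{n-1}}$ are jointly independent of $V_n$. By (M1), given that the stage is reached with $X_{T_{n-1}}=y$, it is governed by $Q^y$.

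By induction, the law of $X_{T_{n-1}}$ on the event that stage $n$ is reached is $K_0K^{n-1}$. Put $\eta=\sum_{n\ge0}K_0K^n$. The second identity in (3.4) shows, by induction on the partial sums, that $\eta\le\lambda$.

The number of stages reached thus has finite mean. The last one ends either with $\sigma=R_n<\infty$, or with $R_n=T_n=\sigma=\infty$. Consequently,
$$\mathbb P(\sigma<\infty,\ Z_\sigma\in\cdot)=G_0+\eta G\le\nu,\qquad \mathbb P(\sigma=\infty)=e_0+\eta(e)\le1-\nu(F).$$
The total masses on the left add up to $1$, so both inequalities are equalities. Finally, $m_\sigma=O_0+\eta O\le m_\tau$. □

## 4. Rost's theorem for predictable stopping times

In this section we work in case (P), and we remove the auxiliary time $\tau$ from the criterion. For a Borel set $C$, let $D_C=\inf\{t\ge0:w_t\in C\}$. Define the universally measurable kernels
$$\begin{aligned}
H_C(x,B)&=\mathbb P^x(D_C<\infty,\ w_{D_C}\in B),\\
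W_C^+(x,B)&=\mathbb E^x\,\#\{t\in\,]0,\infty[\ :\ t\le D_C,\ w_{t-}\in B\},\\
W_C(x,B)&=\mathbf 1_B(x)+W_C^+(x,B).
\end{aligned}$$
We write $W=W_\emptyset$.

**Theorem 4.1.** *Suppose that $\mu U$ is σ-finite, and let $\nu$ be a finite measure on $E$. The following assertions are equivalent.*

*(a) $\nu$ is a predictable law.*

*(b) $\nu U\le\mu U$, and $\nu W_C\le\mu W_C$ for every Borel set $C$ such that $\nu H_C=\mu H_C$.*

*(c) $\nu U\le\mu U$, and $\nu\le\Gamma_\tau$ for every stopping time $\tau$ such that $X_\tau$ has law $\nu P_0$.*

The proof uses three lemmas. In the first and the third, $\mu U$ is σ-finite and $\tau$ is a stopping time such that $X_\tau$ has law $\nu P_0$. We fix a Borel function $g>0$ with $\mu U(g)<\infty$.

**Lemma 4.2.** *We have $\nu H_C=\mu H_C$ if and only if $\tau\le D_C$ a.s. In that case*
$$\mu W_C=\Gamma_\tau+\nu W_C^+ . \tag{4.1}$$

*Proof.* Let $D'=\inf\{t\ge\tau:X_t\in C\}$. Then $D'\ge D_C$, with equality exactly when $\tau\le D_C$. By (M1), $X_{D'}$ has law $\nu H_C$. This proves the "if" part.

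Conversely, if $\nu H_C=\mu H_C$, then (2.1) gives $m_{D'}(g)=m_{D_C}(g)<\infty$. Since $g>0$, we get $D'=D_C$ a.s.

To obtain (4.1), split $[0,D_C]$ into $[0,\tau]$ and $]\tau,D_C]$, and apply (M1) at $\tau$. □

**Lemma 4.3.** *The expected number of points of a predictable set is the supremum of $\sum_i\mathbb P(S_i<\infty)$ over finite families of predictable times whose graphs are disjoint and contained in the set.*

*Proof.* Each such sum is at most the expected number of points. For the reverse inequality, apply the predictable section theorem to the intersections of the set with $[i2^{-n},(i+1)2^{-n}[$, for $i<n2^n$, and let $n\to\infty$. □

Both sides of (4.1) may be infinite. The next lemma provides enough sets on which they are finite.

**Lemma 4.4.** *Let $B$ be a Borel set with $\Gamma_\tau(B)<\infty$ and $\nu(B)>0$. There are Borel sets $B'\subset B$ and $C$ such that*
$$\nu(B')>0,\qquad \tau\le D_C\ \text{ a.s.},\qquad \mu W_C(B')<\infty.$$

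*Proof.* Put $L(w)=\inf\{t>0:w_{t-}\in B\}$ and $r(x)=\mathbb P^x(L=0)$. The function $r$ is universally measurable, and $r=P_0r$.

*First case: $\nu(B\cap\{r<1\})>0$.* The function $\varphi(x)=\mathbb E^x\int_0^Lg(w_t)\,dt$ is positive on $\{r<1\}$. Choose $\delta>0$ and a Borel set $B'\subset B\cap\{\varphi\ge\delta\}$ with $\nu(B')>0$.

Let $S_i$ be predictable times with disjoint graphs in $\{X_-\in B'\}$. By the definition of $L$, the intervals $]S_i,S_i+L(\theta_{S_i}X)[$ are pairwise disjoint. By (M2),
$$\delta\sum_i\mathbb P(S_i<\infty)\le\sum_i\mathbb E[\varphi(X_{S_i-});S_i<\infty]\le\mu U(g).$$
Lemma 4.3 gives $\mu W(B')<\infty$, and we take $C=\emptyset$.

*Second case: $r=1$ $\nu$-a.e. on $B$.* Choose a Borel set $C\subset\{r=1\}$ with $\nu P_0(\{r=1\}\setminus C)=0$. Put
$$B'=\{x\in B:P_0(x,C)=1\}.$$
Since $r=P_0r$, we have $\nu(B')=\nu(B)>0$.

Suppose that $\mathbb P(D_C<\tau)>0$. The optional section theorem gives a stopping time $S$, finite with positive probability, such that $S<\tau$ and $X_S\in C$ on $\{S<\infty\}$. On this event, by (M1), $X_-$ visits $B$ infinitely often in $]S,\tau[$. This contradicts $\Gamma_\tau(B)<\infty$. Hence $\tau\le D_C$ a.s.

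Now let $S$ be a predictable time with graph in $\{X_-\in B'\}\cap[0,D_C]$. By (M2), $X_S\in C$, so $S=D_C$ a.s. on $\{S<\infty\}$. Lemma 4.3 gives $\mu W_C(B')\le1$. □

*Proof of Theorem 4.1.* (a) ⇒ (b). Let $X_{\sigma-}$ have law $\nu$, with $\sigma$ predictable. Then $X_\sigma$ has law $\nu P_0$, and $\nu U=\nu P_0U\le\mu U$ by (2.1). Moreover $\nu\le\Gamma_\sigma$. If $\nu H_C=\mu H_C$, Lemma 4.2 gives
$$\nu W_C=\nu+\nu W_C^+\le\Gamma_\sigma+\nu W_C^+=\mu W_C.$$

(b) ⇒ (c). Suppose that $\Gamma_\tau(B)<(1-\varepsilon)\nu(B)$ for some $B$ and some $\varepsilon>0$. By the Hahn decomposition, we may shrink $B$ so that $\nu(B)>0$ and $\Gamma_\tau\le(1-\varepsilon)\nu$ on $B$. Take $B'$ and $C$ from Lemma 4.4. By Lemma 4.2 and (b),
$$\nu(B')+\nu W_C^+(B')\le\mu W_C(B')=\Gamma_\tau(B')+\nu W_C^+(B')<\infty.$$
Thus $0<\nu(B')\le\Gamma_\tau(B')\le(1-\varepsilon)\nu(B')$, which is impossible.

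(c) ⇒ (a). Theorem 2.3 provides a stopping time $\tau$ such that $X_\tau$ has law $\nu P_0$. We conclude by Theorem 3.2. □

**Remark 4.5.** The proof of (a) ⇒ (b) is valid on any stochastic basis on which (M1) and (M2) hold. Further randomization therefore gives no new laws.

**Remark 4.6.** The space-time process $(t,X_t)$, started from $\delta_0\otimes\mu$, always has a σ-finite potential. Theorem 4.1 thus characterizes the joint laws of $(\sigma,X_{\sigma-})$ for every process of Section 2. A finite horizon $T$ corresponds to probability measures carried by $[0,T]\times E$.

The single choice $C=\emptyset$ in (b) determines the closure of the set of predictable laws.

**Corollary 4.7.** *Suppose that $\mu U$ is σ-finite. The closure in total variation of the set of predictable laws is*
$$\mathcal C=\{\nu\text{ finite}:\ \nu U\le\mu U,\ \nu W\le\mu W\}.$$
*More precisely, $(1-\varepsilon)\nu$ is a predictable law for all $\nu\in\mathcal C$ and $\varepsilon\in\,]0,1[$.*

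*Proof.* The set $\mathcal C$ is closed, since $\nu\mapsto\nu(f)$ is lower semicontinuous for universally measurable $f\ge0$. It contains the predictable laws, by (b) with $C=\emptyset$.

Let $\nu\in\mathcal C$, and embed $\nu P_0$ by Theorem 2.3. The inequality $D'\ge D_C$ in the proof of Lemma 4.2 gives $\nu H_C(E)\le\mu H_C(E)$. So $(1-\varepsilon)\nu H_C=\mu H_C$ forces both measures to vanish. In that case $\nu W_C=\nu W\le\mu W=\mu W_C$. Hence $(1-\varepsilon)\nu$ satisfies (b). □

**Example 4.8.** Let $X$ start at $-1$ and move to the right at unit speed. While negative, let it jump to $0$ at rate $c>0$. For each $a\in[0,1]$, the measure $\nu=a\delta_0+(1-a)\delta_1$ is the law of some $X_\tau$. Here $\Gamma_\tau(\{0\})=e^{-c}$ and $\Gamma_\tau(\{1\})=1-a$. So $\nu$ is a predictable law exactly when $a\le e^{-c}$.

In general, then, the number of visits matters, and not only whether a set is visited. In this example the process jumps into a semipolar set, which is a failure of Hunt's hypothesis (B); see [1].

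## 5. Existence of predictable embeddings for Lévy processes

We first consider a wider class of processes.

**(J)** There are no branching points. There is a Borel kernel $N$, with $N(x,\{x\})=0$, such that
$$\mathbb E\sum_{t\le\tau}f(X_{t-},X_t)\mathbf 1_{\{X_{t-}\ne X_t\}}=\iint m_\tau(dx)\,N(x,dy)\,f(x,y) \tag{5.1}$$
for all stopping times $\tau$ and all Borel $f\ge0$. Moreover $\mu UN\ll\mu U$.

The last condition says that jumps do not land in sets where the process spends no time. It holds, for instance, for non-explosive pure jump Markov processes.

For a measure $\pi$ on $E\times E$, let $\pi^\circ$ be its restriction to the complement of the diagonal. We write $m\otimes N$ for $m(dx)N(x,dy)$, and put
$$s(m)=\sup\{mN(B):m(B)=0\}.$$
This is the mass of the singular part of $mN$ with respect to $m$.

**Theorem 5.1.** *Assume (J). Let $\tau$ be a stopping time, $\lambda$ the law of $X_\tau$, and $m=m_\tau$.*

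*(i) If $\tau$ is predictable, then $mN\ll m$. Conversely, if $mN\ll m$, there is a predictable time $\sigma$ such that $X_\sigma$ has law $\lambda$ and $m_\sigma\le m$.*

*(ii) The law $\pi$ of $(X_{\tau-},X_\tau)$ satisfies*
$$\pi(E\times\cdot)=\lambda,\qquad \pi^\circ\le m\otimes N,\qquad \pi^\circ(E\times B)=mN(B)\ \text{ whenever }m(B)=0. \tag{5.2}$$
*Conversely, every measure $\pi$ satisfying (5.2) is the law of $(X_{\sigma-},X_\sigma)$ for a stopping time $\sigma$ with $m_\sigma\le m$.*

*(iii) We have $\mathbb P(\tau<\infty,\ X_{\tau-}\ne X_\tau)\ge s(m)$. There is a stopping time $\sigma$ which stops at a jump with probability exactly $s(m)$, such that $X_\sigma$ has law $\lambda$ and $m_\sigma\le m$.*

**Lemma 5.2.** *Under these assumptions, if $m(B)=0$, then*
$$mN(B)=\mathbb P(\tau<\infty,\ X_{\tau-}\ne X_\tau,\ X_\tau\in B).$$

*Proof.* Let $\mathbb D_B$ be the Borel set of paths which spend positive time in $B$ during every interval $[0,\varepsilon]$. Put $B'=\{x\in B:\mathbb P^x(\mathbb D_B)=1\}$.

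By Lebesgue's density theorem, $\theta_tX\in\mathbb D_B$ for almost every $t$ such that $X_t\in B$. The Markov property then gives
$$\int_B\mu U(dx)\,\big(1-\mathbb P^x(\mathbb D_B)\big)=0.$$
So $\mu U(B\setminus B')=0$. By (J), a.s. no jump lands in $B\setminus B'$.

On the other hand, $X$ a.s. does not visit $B'$ in $[0,\tau[$. Otherwise, the optional section theorem and (M1) would give $m(B)>0$. Hence a jump into $B$ during $[0,\tau]$ can occur only at $\tau$, and (5.1) gives the result. □

*Proof of Theorem 5.1.* Put $\Gamma^c(B)=\mathbb E\,\#\{t\le\tau:X_{t-}=X_t\in B\}$. The jump times are countable, so together with Lemma 5.2 we get
$$\Gamma^c(B)=\infty\ \text{ if }m(B)>0,\qquad \Gamma^c(B)\ge\lambda(B)-mN(B)\ \text{ if }m(B)=0. \tag{5.3}$$

(i) If $\tau$ is predictable, then $X_{\tau-}=X_\tau$, and Lemma 5.2 gives $mN\ll m$. If $mN\ll m$, then (5.3) gives $\lambda\le\Gamma^c\le\Gamma_\tau$ in case (P). Theorem 3.2 applies.

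(ii) The first statement follows from (5.1) and Lemma 5.2. For the converse, consider case (O). Off the diagonal, $\Gamma_\tau=m\otimes N\ge\pi^\circ$. On the diagonal, $\Gamma_\tau$ is given by $\Gamma^c$, and $\pi$ is given by $B\mapsto\lambda(B)-\pi^\circ(E\times B)$. So (5.2) and (5.3) imply $\pi\le\Gamma_\tau$, and Theorem 3.2 applies.

(iii) The lower bound follows from Lemma 5.2. By taking a countable union, we find an $m$-null set $B_0$ with $mN(B_0)=s(m)\le1$. Lemma 5.2 shows that $\mathbf 1_{B_0}\,mN\le\lambda$.

Let $\pi^\circ$ be the restriction of $m\otimes N$ to $E\times B_0$, and put the measure $\lambda-\mathbf 1_{B_0}\,mN$ on the diagonal. If $m(B)=0$, then $mN(B\setminus B_0)=0$ by maximality of $B_0$. Hence (5.2) holds, and we conclude by (ii). □

Now let $X$ be a non-constant Lévy process in $\mathbb R^d$, with initial law $\mu$ and Lévy measure $\Pi$. Let $\psi$ be its exponent, so that $\mathbb E\,e^{i\langle u,X_t-X_0\rangle}=e^{-t\psi(u)}$. Write $\widehat m(u)=\int e^{i\langle u,x\rangle}m(dx)$. We consider two situations.

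- **Transient case.** The measure $\mu U$ is σ-finite and $\lambda$ is a finite measure. An *embedding* is a stopping time $\tau$ such that $X_\tau$ has law $\lambda$. The equation for a positive measure $m$ is $m+\lambda U=\mu U$.
- **Integrable case.** The measure $\lambda$ is a probability measure. An *embedding* is an integrable stopping time $\tau$ such that $X_\tau$ has law $\lambda$. The equation for a finite positive measure $m$ is $\psi\,\widehat m=\widehat\mu-\widehat\lambda$.

**Theorem 5.3.** *In either case, a predictable embedding exists if and only if the equation has a solution $m$ and*
$$m*\Pi\ll m.$$
*If the equation has a solution, it is unique, and the following also hold.*

*(i) The laws of $(X_{\tau-},X_\tau)$, as $\tau$ ranges over all embeddings, are exactly the measures satisfying (5.2) with $N(x,B)=\Pi(B-x)$.*

*(ii) The least probability of stopping at a jump, over all embeddings, is attained. It equals the mass of the singular part of $m*\Pi$ with respect to $m$.*

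*Proof.* We first check (J). Formula (5.1) is the compensation formula, and $mN=m*\Pi$. Let $\Pi_\varepsilon$ be the restriction of $\Pi$ to $\{|y|>\varepsilon\}$, with mass $c$. For $t>0$, the law of $X_t$ has the form
$$\rho_t*e^{-ct}\sum_{n\ge0}\frac{t^n}{n!}\Pi_\varepsilon^{*n}$$
for a probability measure $\rho_t$. Its convolution with $\Pi_\varepsilon$ is therefore absolutely continuous with respect to it. Integrating in $t$ and letting $\varepsilon\downarrow0$ gives $\mu U*\Pi\ll\mu U$.

An embedding exists exactly when the equation has a solution. The solution is then unique, and it is the occupation measure of every embedding. This follows from (2.1) and Theorem 2.3 in the transient case, and from Lemma 7.2 in the integrable case.

All assertions now follow from Theorem 5.1. In the integrable case, the inequality $m_\sigma\le m$ ensures that the new times are integrable. □

**Example 5.4.** Let $X$ be the isotropic $\alpha$-stable process in $\mathbb R^d$, started at $0$, with $\alpha<\min(d,2)$. Its Lévy measure is equivalent to Lebesgue measure, and so is $m*\Pi$ whenever $m\ne0$. Hence a finite measure $\lambda\ne\delta_0$ is a predictable law if and only if
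$$\int|x-y|^{\alpha-d}\,\lambda(dy)<|x|^{\alpha-d}\qquad\text{for almost every }x.$$
Rost's condition is the same inequality with $\le$ in place of $<$.

**Example 5.5.** Let $X$ be the simple symmetric random walk on $\mathbb Z$ with jump rate $1$, started at $0$. Let $\lambda\ne\delta_0$ be a centred law on $\mathbb Z$ with finite variance. Then
$$m(\{k\})=\int|y-k|\,\lambda(dy)-|k|.$$
An integrable predictable embedding exists exactly when the support of $\lambda$ is unbounded in both directions. If the support has finite extreme points $a<b$, the least probability of stopping at a jump, among integrable embeddings, is $\lambda(\{a,b\})$.

## 6. Some consequences for predictable optimal stopping

Consider any criterion, with any constraints, which depends only on the law of $(\sigma,X_{\sigma-})$. By Theorem 4.1 and Remark 4.6, optimizing it over predictable times is equivalent to optimizing it over the space-time measures satisfying (b). This covers attainment as well as the value.

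We state the linear case. For a Borel function $f\ge0$, put
$$\mathcal V_p=\sup_{\sigma\text{ predictable}}\mathbb E[f(X_{\sigma-});\sigma<\infty].$$

**Proposition 6.1.** *(i) If $\mu U$ is σ-finite, then*
$$\mathcal V_p=\sup\{\nu(f):\ \nu\text{ finite},\ \nu U\le\mu U,\ \nu W\le\mu W\}.$$
*An optimal predictable time exists if and only if some maximizer satisfies condition (b) of Theorem 4.1.*

*(ii) Under (J), $\mathcal V_p$ equals the supremum of $\mathbb E[f(X_\tau);\tau<\infty]$ over all stopping times. An optimal predictable time exists if and only if some optimal stopping time $\tau$ for this ordinary problem satisfies $m_\tau N\ll m_\tau$.*

*Proof.* Assertion (i) follows from Corollary 4.7 and Theorem 4.1.

For (ii), $\mathcal V_p$ is at most the ordinary value, because $X_{\sigma-}=X_\sigma$ at predictable times. Conversely, let $X_\tau$ have law $\lambda$. Using an independent coin, replace $\tau$ by $\infty$ with probability $\varepsilon$. The new occupation measure is $m=(1-\varepsilon)m_\tau+\varepsilon\mu U$. It is equivalent to $\mu U$, so $mN\ll m$.

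By Theorem 5.1(i), $(1-\varepsilon)\lambda$ is a predictable law. Letting $\varepsilon\downarrow0$ proves that the two values agree. The last statement is then Theorem 5.1(i). □

**Remark 6.2.** If $\mathcal V_p<\infty$ and $\sigma$ is optimal, then by Fubini's theorem $\sigma(v,\cdot)$ is optimal for almost every $v$. So the randomization can be dropped in Proposition 6.1. Also, $(t,X_t)$ is a Lévy process whenever $X$ is one. Assertion (ii) thus covers all non-negative Borel rewards $f(t,X_t)$ of a Lévy process.

**Remark 6.3.** Regularity of the reward cannot replace these conditions. Let $J$ be the first jump time of a Poisson process. On $[0,T]$ put
$$\xi_t=T+t\wedge J-(t-J)^+.$$
This reward is bounded, non-negative and continuous, hence predictable. Its only pathwise maximizer is $J\wedge T$, which is not predictable. The predictable times $(J+\varepsilon)\wedge T$ approach the maximum. So no optimal predictable time exists.

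This remains true if an independent Brownian motion, and an independent coin tossed at time $T/2$, are added to the filtration. Consequently, the semicontinuity assumptions in the existence theorem of [6, Section 5], as stated in the arXiv version of November 2018, are not sufficient, even for the driver $g=0$.

## 7. Appendix

**Theorem 7.1 (Kellerer [18]).** *Let $p_1,p_2$ be Borel probability measures on Polish spaces $E_1,E_2$, and let $\mathcal R\subset E_1\times E_2$ be analytic. Then either $\mathcal R\subset(B_1\times E_2)\cup(E_1\times B_2)$ for Borel sets with $p_1(B_1)=p_2(B_2)=0$, or some coupling of $p_1$ and $p_2$ charges $\mathcal R$.*

*Proof.* For Borel sets this is [4, Proposition 2.1]. We recall the passage to analytic sets. For any subset $\mathcal S$ of the product, put
$$c(\mathcal S)=\inf\{p_1(f_1)+p_2(f_2):\ f_i:E_i\to[0,1]\text{ Borel},\ f_1(x)+f_2(y)\ge1\text{ on }\mathcal S\}.$$
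The first alternative is equivalent to $c(\mathcal R)=0$. To see this, take pairs with summable costs, which tend to zero almost everywhere.

The function $c$ is monotone. It is continuous along increasing sequences: take almost everywhere convergent forward convex combinations of nearly optimal pairs, and then their upper limits. It is outer regular, since the $f_i$ can be approximated from above, in mean, by lower semicontinuous functions.

Thus $c$ is a capacity. If $c(\mathcal R)>0$, Choquet's theorem [17] gives a compact subset of $\mathcal R$ of positive capacity. The Borel case applies to that subset. □

The last lemma is a randomized form of the Poisson equation criteria of [5, 10]. It needs no densities.

**Lemma 7.2.** *Let $X$ be a non-constant Lévy process with initial law $\mu$, and let $\lambda$ be a probability measure. There is an integrable stopping time $\tau$ such that $X_\tau$ has law $\lambda$ if and only if $\psi\,\widehat m=\widehat\mu-\widehat\lambda$ for a finite positive measure $m$. In that case $m$ is unique, and $m_\tau=m$ for every such $\tau$.*

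*Proof.* For such a $\tau$, Dynkin's formula applied to $e^{i\langle u,x\rangle}$ shows that $m_\tau$ solves the equation. The set $\{\psi=0\}$ is a proper closed subgroup of $\mathbb R^d$, so it has empty interior. As $\widehat m$ is continuous, the solution is unique.

Conversely, let $m$ be a solution. Taking Fourier transforms shows that
$$(\mu+m)U^1=\lambda U^1+m.$$
Apply Theorem 2.3 with $q=1$ to the initial measure $\mu+m$, after normalization. We obtain an $(\mathcal F^0_{t+})$-stopping time $T(v,x,w)$ for which the kernels
$$Gf(x)=\int_0^1\!dv\ \mathbb E^x[e^{-T}f(w_T)],\qquad Kf(x)=\int_0^1\!dv\ \mathbb E^x\!\int_0^Te^{-t}f(w_t)\,dt$$
satisfy $(\mu+m)G=\lambda$ and $(\mu+m)K=m$.

From $V$, construct independent uniform variables $V_n$ and an independent Poisson process of rate $1$, with points $t_1<t_2<\cdots$. Put $t_0=0$. Let $\tau$ be the first of the times
$$t_n+T(V_n,X_{t_n},\theta_{t_n}X)$$
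which is smaller than $t_{n+1}$. This is a stopping time, and the law of $X_{t_n}$ on $\{\tau\ge t_n\}$ is $\mu K^n$.

By induction on the partial sums, $m_\tau=\sum_{n\ge1}\mu K^n\le m$. So $\tau$ is integrable. The law of $X_\tau$ is $\sum_{n\ge0}\mu K^nG\le(\mu+m)G=\lambda$. Both are probability measures, so they are equal. □
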